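# A SHORT PROOF OF WANG'S THEOREM FOR DISTRIBUTIONS WITH INCREASING FAILURE RATE

Claude

*Autonomous unpublished manuscript*

Let $F$ have increasing failure rate, let $H_n$ be the empirical hazard function of a sample from $F$, and let $C_n^*$ be the greatest convex minorant of $H_n$ on the whole line. Wang (1986) proved that if the hazard function of $F$ is uniformly convex, then $\sup_{x\le\lambda}n^{1/2}|H_n(x)-C_n^*(x)|\to0$ in probability for each fixed $\lambda$ with $F(\lambda)<1$. We give a short proof that uses one supporting line, Markov's inequality and Donsker's theorem. It needs no interpolation, no transformation of the data and no localization of the minorant. The same proof works for strictly convex hazard functions when the support is bounded below. Under uniform convexity, a variant that avoids Donsker's theorem shows that the distance on $(-\infty,\lambda]$ is almost surely $O((n^{-1}\log n)^{2/3})$.

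*Key words and phrases.* Increasing failure rate, greatest convex minorant, empirical hazard function, Kiefer–Wolfowitz theorem.

## 1. Introduction.

A distribution function $F$ has increasing failure rate (IFR) when its hazard function $H=-\log(1-F)$ is convex. The empirical distribution function $F_n$ is asymptotically minimax in the IFR class (Millar (1979)), but does not belong to it. One obtains an IFR estimator $G_n^*$ by replacing the empirical hazard function $H_n$ with its greatest convex minorant (GCM) $C_n^*$. The main theorem of Wang (1986), Theorem 3 there, says that if $H$ is uniformly convex, this replacement changes $H_n$ by only $o_p(n^{-1/2})$ on any interval $(-\infty,\lambda]$ with $F(\lambda)<1$. The purpose of this paper is to give a simpler proof.

Wang's argument follows the one that Kiefer and Wolfowitz (1976) devised for concave distribution functions; see also Balabdaoui and Wellner (2007). It has three stages. First, the GCM on a compact interval is compared with a linear interpolant of $H_n$, which is shown to be convex with high probability. This requires an upper bound on the curvature of $H$. Next, that bound is removed by a convex transformation of the observations. Finally, the GCM on a compact interval is shown to agree locally with $C_n^*$, by separate arguments according to whether or not $F$ has a terminal atom.

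Two other methods have appeared since. Durot and Lopuhaä (2014) obtained the rate $(n^{-1}\log n)^{2/3}$ in probability in a general setting that includes monotone failure rates. They use localization and an approximating process, take the envelope over a compact interval, and assume a continuously differentiable rate. Beare and Fang (2017), following Beare and Moon (2015), proved that the least concave majorant operator on bounded functions is Hadamard directionally differentiable, and that its derivative at a strictly concave function is the identity. With the delta method this gives $n^{1/2}$ equivalence for strictly concave distribution functions; see Fang (2019, Lemma 3.1). Theirs is the closest work to ours, and the shortest route to such results that we know. It does not apply directly to $C_n^*$, because $H$ and $H_n$ are unbounded. To recover Wang's theorem from it one needs the differentiability theorem, the weak convergence of the hazard process on compact intervals, and still a localization such as Wang's third stage.

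We bound $C_n^*(x)$ from below by a single line, whose slope is the true failure rate at $x$, and we read this bound on the scale of survival functions. There the error is a *linear* function of $F_n-F$ with an exponential weight. Markov's inequality controls the weighted error on the whole half-line at once, so neither the right tail nor a terminal atom needs separate treatment.

The individual devices are old. Supporting lines of prescribed slope underlie the inverse process of Groeneboom (1985). Splitting a perturbed supremum into points near to and far from the true maximizer is the usual way to differentiate a maximum (Danskin (1967), Shapiro (1991)), and the differentiability results above are in the same spirit. Our contribution is to combine them on the survival scale, where all three stages of the original proof become unnecessary.

Section 2 fixes the notation and states Donsker's theorem in the form we use. Section 3 contains the entire proof of Wang's theorem. Section 4 gives two extensions, on which Section 3 does not depend, and Section 5 is a summary. The proof of the second extension is in the Appendix.

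## 2. The estimators and some notation.

Let $X,X_1,X_2,\dots$ be independent with distribution function $F$. Write $S=1-F$, $S_n=1-F_n$, $H=-\log S$ and $H_n=-\log S_n$, with $-\log0=\infty$.

DEFINITION 1. $F$ has *IFR* if its support is an interval with endpoints $\alpha_0<\alpha_1\le\infty$ and $H$ is convex on $(-\infty,\alpha_1)$. The *failure rate* $\gamma$ is the right derivative of $H$.

Thus $F$ is continuous except for a possible atom at $\alpha_1$, and $\gamma$ is finite, nonnegative, nondecreasing and right-continuous on $(-\infty,\alpha_1)$.

DEFINITION 2. $C_n^*$ is the supremum of all convex functions on the real line that do not exceed $H_n$, and $G_n^*=1-\exp(-C_n^*)$.

The hypothesis of Wang's theorem is that, for some $c>0$,

$$\gamma(v)-\gamma(u)\ge c(v-u)\qquad\text{for }\alpha_0<u<v<\alpha_1. \tag{A}$$

Wang imposes this at points where $H$ is differentiable, which is equivalent by right-continuity. Since $\gamma\ge0$, (A) forces $\alpha_0>-\infty$. We translate so that $\alpha_0=0$, and discard the null event that some $X_i\le0$. Then $H_n=C_n^*=0$ on $(-\infty,0]$.

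Fix $\lambda\in(0,\alpha_1)$, and put $M=\gamma(\lambda)$ and $\|g\|_\lambda=\sup_{0\le x\le\lambda}|g(x)|$. For $0\le x\le\lambda$ and $y\ge0$, let

$$w=w(x,y)=e^{\gamma(x)(y-x)},\qquad D(x,y)=H(y)-H(x)-\gamma(x)(y-x).$$

Note that $w\le e^{My}$ and $wS(y)=S(x)e^{-D(x,y)}$. Integrating (A) gives

$$D(x,y)\ge c(y-x)^2/2. \tag{2.1}$$

This also holds for $y\ge\alpha_1$, where $D=\infty$. Taking $x=0$ shows that $S(y)\le e^{-cy^2/2}$, so all exponential moments of $X$ are finite.

Finally, let $R_n=S_n-S$ and

$$\rho_n=\sup_y|R_n(y)|,\qquad \omega_n(\delta)=\sup\{|R_n(y)-R_n(x)|:\ 0\le x\le\lambda,\ |y-x|\le\delta\}.$$

By the theorem of Donsker (1952) (see Billingsley (1968, Theorem 16.4)), the uniform empirical process $U_n$ converges weakly to a Brownian bridge. In particular, $\sup|U_n|$ is bounded in probability and $U_n$ is asymptotically equicontinuous. Now $-n^{1/2}R_n$ has the law of $U_n\circ F$, and $F$ is uniformly continuous on $(-\infty,\mu]$ for any $\mu\in(\lambda,\alpha_1)$. Hence

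$$n^{1/2}\rho_n=O_p(1),\qquad \lim_{\delta\downarrow0}\limsup_{n\to\infty}\Pr\{n^{1/2}\omega_n(\delta)>\varepsilon\}=0\quad\text{for each }\varepsilon>0. \tag{2.2}$$

## 3. Asymptotic $n^{1/2}$ equivalence of $C_n^*$ and $H_n$.

The proof has three steps.

STEP 1. One line bounds the estimator.

LEMMA 1. *For $0\le x\le\lambda$,*

$$0\le F_n(x)-G_n^*(x)\le\sup_{y\ge0}\,[\,w(x,y)S_n(y)-S_n(x)\,].$$

PROOF. Let $B=\sup_{y\ge0}w(x,y)S_n(y)$, which is positive and finite. By the definition of $B$, the line $\ell(y)=\gamma(x)(y-x)-\log B$ lies below $H_n$ on $[0,\infty)$. For $y<0$ we have $\ell(y)\le\ell(0)\le0=H_n(y)$. Therefore $-\log B=\ell(x)\le C_n^*(x)\le H_n(x)$, that is, $S_n(x)\le1-G_n^*(x)\le B$. Subtract $S_n(x)$. □

STEP 2. The weighted error is uniformly small.

LEMMA 2. *If $F$ has IFR and satisfies* (A), *then $W_n=\sup_{y\ge0}e^{My}|R_n(y)|\to0$ in probability.*

PROOF. Let $a=Ee^{2MX}$ and $a_n=n^{-1}\sum_{i=1}^n e^{2MX_i}$. Markov's inequality, applied to $F$ and to $F_n$, gives $|R_n(y)|\le S(y)+S_n(y)\le(a+a_n)e^{-2My}$. Hence $W_n^2\le(a+a_n)\rho_n$. Here $Ea_n=a<\infty$ and $\rho_n\to0$ in probability. □

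STEP 3. Only points $y$ near $x$ contribute to the supremum in Lemma 1.

THEOREM 1 (Wang (1986, Theorem 3 and Corollary 1(b))). *If $F$ has IFR and satisfies* (A), *then for every $\lambda<\alpha_1$,*

$$n^{1/2}\|F_n-G_n^*\|_\lambda\to0\quad\text{and}\quad n^{1/2}\|H_n-C_n^*\|_\lambda\to0\quad\text{in probability.}$$

PROOF. For $0\le x\le\lambda$ and $y\ge0$,

$$wS_n(y)-S_n(x)=[\,wR_n(y)-R_n(x)\,]-S(x)\,[\,1-e^{-D(x,y)}\,]. \tag{3.1}$$

Fix $\delta>0$. If $|y-x|>\delta$, then by (2.1) the right side is at most

$$2W_n-S(\lambda)(1-e^{-c\delta^2/2}),$$

which is negative with probability tending to one, by Lemma 2. If $|y-x|\le\delta$, then $|w-1|\le e^{M\delta}-1$. Since $D\ge0$, the right side of (3.1) is then at most

$$(w-1)R_n(y)+[R_n(y)-R_n(x)]\le(e^{M\delta}-1)\rho_n+\omega_n(\delta).$$

Neither bound depends on $x$ or $y$. So by Lemma 1, with probability tending to one,

$$n^{1/2}\|F_n-G_n^*\|_\lambda\le(e^{M\delta}-1)\,n^{1/2}\rho_n+n^{1/2}\omega_n(\delta).$$

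Letting $n\to\infty$ and then $\delta\downarrow0$, we obtain the first assertion from (2.2). The second follows because $S_n(\lambda)\to S(\lambda)>0$ almost surely and, on $[0,\lambda]$,

$$0\le H_n-C_n^*=\log\Big(1+\frac{F_n-G_n^*}{S_n}\Big)\le\frac{F_n-G_n^*}{S_n(\lambda)}. \qquad\square \tag{3.2}$$

REMARK 1. Theorems 1 and 2 of Wang (1986) concern the GCM taken over $[0,\lambda]$, with (A) assumed only on that interval. The same proof gives them. Restrict $y$ to $[0,\lambda]$ throughout, and take $\gamma(\lambda)$ to be the left derivative. Lemma 2 is then replaced by the trivial bound $W_n\le e^{M\lambda}\rho_n$.

## 4. Two extensions of Theorem 1.

We first weaken uniform convexity to strict convexity.

THEOREM 2. *Let $F$ have IFR with $\alpha_0=0$, and let $0<\lambda<\mu<\alpha_1$. If $H$ is strictly convex on $[0,\mu]$, then both conclusions of Theorem 1 hold for this $\lambda$.*

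PROOF. Assumption (A) was used in two places. The first was Lemma 2. Strict convexity gives $\gamma(\mu)>M$, so we can choose $r>1$ with $rM<\gamma(\mu)$. Since $S(y)\le e^{-\gamma(\mu)(y-\mu)}$, we have $Ee^{rMX}<\infty$. With $rM$ in place of $2M$, the proof of Lemma 2 gives $W_n^r\le(a+a_n)\rho_n^{r-1}$, which tends to zero in probability.

The second was the positive lower bound for $D(x,y)$ when $|y-x|>\delta$. Take $\delta<\mu-\lambda$ and put

$$\eta=\min\{H(t-\delta/2)-2H(t)+H(t+\delta/2):\ \delta/2\le t\le\mu-\delta/2\}.$$

By continuity and strict convexity, $\eta>0$. Let $z$ be the point between $x$ and $y$ at distance $\delta$ from $x$, and let $t=(x+z)/2$. The function $D(x,\cdot)$ is convex, nonnegative and zero at $x$. Hence

$$D(x,y)\ge D(x,z)\ge D(x,z)-2D(x,t)=H(z)-2H(t)+H(x)\ge\eta.$$

Use $\eta$ in place of $c\delta^2/2$ in the proof of Theorem 1. □

Under (A), Lemma 1 also yields the rate that Kiefer and Wolfowitz (1976) and Durot and Lopuhaä (2014) studied, with no further smoothness assumption.

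THEOREM 3. *If $F$ has IFR and satisfies* (A), *then for every $\lambda<\alpha_1$, both $\|F_n-G_n^*\|_\lambda$ and $\|H_n-C_n^*\|_\lambda$ are $O((n^{-1}\log n)^{2/3})$ almost surely.*

PROOF. See the Appendix.

REMARK 2. The proof of Theorem 3 uses neither (2.2) nor Lemma 2. It therefore gives a second proof of Theorem 1, somewhat longer than the first but free of any empirical process theory.

## 5. Summary.

1. Under uniform convexity of $H$, Wang's theorem follows from one supporting line (Lemma 1), Markov's inequality (Lemma 2), the identity (3.1) and Donsker's theorem.
2. When $\alpha_0$ is finite, it is enough that $H$ be strictly convex on $[\alpha_0,\mu]$ for some $\mu\in(\lambda,\alpha_1)$.
3. Under uniform convexity, the distance is almost surely $O((n^{-1}\log n)^{2/3})$.

All of these results are for fixed $\lambda<\alpha_1$. We do not address the question, raised in Section 7 of Wang (1986), of when $G_n^*$ and $F_n$ are $n^{1/2}$ equivalent on the whole line.

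## APPENDIX

**Proof of Theorem 3.** We apply an exponential bound of Bernstein type to each pair of observations. For $0\le x\le\lambda$ and $y\ge0$, define

$$\xi_{x,y}(t)=w(x,y)\,1\{t\ge y\}-1\{t>x\}.$$

LEMMA 3. *Let $F$ have IFR and satisfy* (A). *There is a constant $K$ such that $E\exp\{\theta\xi_{x,y}(X)\}\le\exp(K^2\theta^3/4)$ whenever $0\le x\le\lambda$, $y\ge0$ and $0<\theta w(x,y)\le1$.*

PROOF. Write $\xi=\xi_{x,y}(X)$, $p=S(x)$, $q=S(y-)$, $d=|y-x|$ and $u=e^{-cd^2/2}$. Taking left limits in $y$ in (2.1) gives $wq\le pu$. Hence $m=-E\xi=p-wq$ satisfies

$$S(\lambda)(1-u)\le m\le1.$$

Also $E\xi^2=w^2q+p-2w\min(p,q)$, so that

$$E\xi^2=\begin{cases}m+(w-1)wq\ \le\ m+(e^{Md}-1)u,& y>x,\\[2pt] p(1-w)-wm\ \le\ 1-e^{-Md},& y\le x.\end{cases}$$

The ratios of $(e^{Md}-1)u$ and of $1-e^{-Md}$ to $(1-u)^{1/2}$ are continuous in $d\in(0,\infty)$ and have finite limits at both ends, so they are bounded. Therefore $E\xi^2\le Km^{1/2}$, where $K$ depends only on $c$, $M$ and $S(\lambda)$. Since $\theta\xi\le1$, and $e^v\le1+v+v^2$ for $v\le1$,

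$$Ee^{\theta\xi}\le1-\theta m+K\theta^2m^{1/2}\le1+K^2\theta^3/4.$$

The last step maximizes a quadratic in $m^{1/2}$. □

PROOF OF THEOREM 3. The function $G_n^*$ is nonnegative and nondecreasing, while $F_n$ is zero before the first observation and constant between observations. So $F_n-G_n^*$ either vanishes on $[0,\lambda]$ or attains its maximum there at some $X_i\le\lambda$. For $x=X_i$, the function $y\mapsto w(x,y)S_n(y)$ is nondecreasing between its jumps and eventually zero. Its supremum is therefore its left limit at some $X_j$. By Lemma 1, either $\|F_n-G_n^*\|_\lambda=0$ or

$$n\|F_n-G_n^*\|_\lambda\le\sum_{k=1}^n\xi_{X_i,X_j}(X_k)\quad\text{for some }i,j\text{ with }X_i\le\lambda. \tag{A.1}$$

Let $n\ge2$, $\theta=(n^{-1}\log n)^{1/3}$ and $b=4+K^2/4$. By Markov's inequality,

$$\Pr\{\theta e^{MX_j}>1\text{ for some }j\le n\}\le n\theta^9Ee^{9MX}=n^{-2}(\log n)^3Ee^{9MX}.$$

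Now fix $i$ and $j$, possibly equal, and condition on values of $X_i$ and $X_j$ with $X_i\le\lambda$ and $\theta e^{MX_j}\le1$. Then $\theta w(X_i,X_j)\le1$, so the terms of (A.1) with $k\in\{i,j\}$ total at most $2/\theta$. The other terms are conditionally independent. By Lemma 3 and Markov's inequality, their sum exceeds $b\theta^{-1}\log n$ with conditional probability at most

$$\exp(nK^2\theta^3/4-b\log n)=n^{-4}.$$

Summing over the $n^2$ pairs $(i,j)$, we get

$$\Pr\Big\{\|F_n-G_n^*\|_\lambda>\frac{2+b\log n}{n\theta}\Big\}\le\frac{1+(\log n)^3Ee^{9MX}}{n^2}.$$

The right side is summable, and $(n\theta)^{-1}\log n=(n^{-1}\log n)^{2/3}$. The Borel–Cantelli lemma and (3.2) complete the proof. □

## REFERENCES

Balabdaoui, F. and Wellner, J. A. (2007). A Kiefer–Wolfowitz theorem for convex densities. *IMS Lecture Notes Monogr. Ser.* **55** 1–31.

Beare, B. K. and Fang, Z. (2017). Weak convergence of the least concave majorant of estimators for a concave distribution function. *Electron. J. Statist.* **11** 3841–3870.

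Beare, B. K. and Moon, J.-M. (2015). Nonparametric tests of density ratio ordering. *Econometric Theory* **31** 471–492.

Billingsley, P. (1968). *Convergence of Probability Measures.* Wiley, New York.

Danskin, J. M. (1967). *The Theory of Max-Min and Its Application to Weapons Allocation Problems.* Springer, New York.

Donsker, M. D. (1952). Justification and extension of Doob's heuristic approach to the Kolmogorov–Smirnov theorems. *Ann. Math. Statist.* **23** 277–281.

Durot, C. and Lopuhaä, H. P. (2014). A Kiefer–Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. *Electron. J. Statist.* **8** 2479–2513.

Fang, Z. (2019). Refinements of the Kiefer–Wolfowitz theorem and a test of concavity. *Electron. J. Statist.* **13** 4596–4645.

Groeneboom, P. (1985). Estimating a monotone density. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer* (L. M. Le Cam and R. A. Olshen, eds.) **2** 539–555. Wadsworth, Belmont, Calif.

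Kiefer, J. and Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. verw. Gebiete* **34** 73–85.

Millar, P. W. (1979). Asymptotic minimax theorems for the sample distribution function. *Z. Wahrsch. verw. Gebiete* **48** 233–252.

Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Ann. Oper. Res.* **30** 169–186.

Wang, J.-L. (1986). Asymptotically minimax estimators for distributions with increasing failure rate. *Ann. Statist.* **14** 1113–1131.
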